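# A Nearly Tight Tradeoff between Fines and Regret in Bidimensional Multi-Armed Bandit Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer buys up to $L$ units from $n$ agents whose qualities are unknown and whose costs and capacities (at most $K$) are private. The mechanisms of Bhat, Jain, Gujar and Narahari assume that no agent overstates his capacity, because a failure to deliver can be punished. We ask how large the punishment must be. An agent may now overstate his capacity, but if he fails to deliver he forfeits his payment and pays a fine $\Phi$. We consider regular priors, costs and rewards in $[0,1]$, and Bayesian incentive compatible mechanisms that are individually rational in every run. We assume $n\le L$ and $2K\le L\le (n-1)K$. With known qualities, the worst-case loss against the optimal auction without over-reporting is $\Theta(K^2/(K+\Phi))$. With unknown qualities, the minimax regret is, up to logarithmic factors,

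$$\sqrt{nL}+\frac{K^2}{K+\Phi}+\min\left\{\frac{L}{(L/n+\Phi)^{1/3}},\ \sqrt{\frac{nLK}{\Phi}}\right\}.$$

The lower bound allows randomization and unbounded payments. The upper bound comes from a new mechanism, 2D-AUDIT, which tests reported capacities while it learns.

## 1 Introduction

A buyer who divides a large order among suppliers needs to know what each of them charges and how much each can deliver. Optimal procurement auctions use the second answer to interpret the first. If large suppliers tend to have high costs, the auction offers them better prices, and a small supplier would like to appear large. The usual remedy is to assume that he cannot, since he would eventually fail to deliver and be penalized.

A false claim, however, is exposed only by an order that exceeds the true capacity. Consider a requester who tries each crowd worker on some tasks and then gives the bulk of the work to the best ones. A worker who will probably be dropped after the trial risks little by inflating his capacity. Learning creates many such partial orders, and none of them tests the claim.

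Bhat, Jain, Gujar and Narahari [1] introduced procurement with private costs, private capacities and unknown qualities. Excluding over-reporting, they gave an optimal auction 2D-OPT for known qualities and regular priors, and a truthful learning mechanism 2D-UCB. They left regret bounds open. We replace their assumption by a fine $\Phi$ and measure how much of the utility of 2D-OPT can be retained. Our results concern regular priors, mechanisms that cover the reported cost in every run, and markets with $n\le L$ and $2K\le L\le(n-1)K$. The contributions are as follows.

- For known qualities, we show that the worst-case loss is $\Theta(K^2/(K+\Phi))$ (Theorems 3 and 6). In particular, no finite fine makes 2D-OPT truthful for all regular priors.
- For unknown qualities, we prove a further lower bound (Theorem 7). An order that exposes a small liar is extra business for a larger one, so tests of capacity must be either rare or complete.
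- We match the lower bounds up to logarithmic factors for every $\Phi\ge0$ (Theorems 8 and 10).

Two examples illustrate the tradeoff, ignoring logarithms. With $n$ fixed and $K=\Theta(L)$, regret is linear when $\Phi=O(L)$, and reaching $\sqrt L$ takes a fine of order $L^{3/2}$. With $n=L^{1/2}$ and $K=L^{7/10}$, there are four regimes.

| Fine $\Phi$ | up to $L^{1/2}$ | $L^{1/2}$ to $L^{3/5}$ | $L^{3/5}$ to $L^{7/10}$ | above $L^{7/10}$ |
|---|---|---|---|---|
| Minimax regret | $L^{5/6}$ | $L\,\Phi^{-1/3}$ | $L^{11/10}\,\Phi^{-1/2}$ | $L^{3/4}$ |

## 2 Positioning of our Work

Myerson's optimal auction [2] was extended to capacitated suppliers by Iyengar and Kumar [3] and by Gujar and Narahari [4]. These papers, like our closest predecessor [1], rule out inflated capacities. This is a form of partial verification in the sense of Green and Laffont [5]. Caragiannis et al. [6] study lies that are detected with given probabilities. In our problem, detection is determined by the allocation itself.

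The exchange between the size of a fine and the frequency of audits goes back to Becker [7], and Border and Sobel [8] study auditing with limited penalties. Our result for known qualities follows this logic. Bhattacharya et al. [9] deter inflated budgets by sometimes collecting the whole reported budget. We borrow that idea for capacities.

The bandit rate $\sqrt{nL}$, confidence indices and the change-of-measure argument are standard [10, 11]. Deterministic bandit auctions that are truthful for every realization have regret of order $L^{2/3}$ [12, 13]. Babaioff, Kleinberg and Slivkins [14] removed that barrier by self-resampling, which both [1] and this paper use for payments. Other lower bounds concern the learning of VCG prices [15] and incentive errors in contextual procurement [16]. Our obstruction is different: it survives self-resampling and disappears when the fine is large. We know of no earlier bounds that relate regret to the penalty for non-delivery.

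## 3 Notation and Preliminaries

We use the model of [1], with the reward scale set to $R=1$. Agent $i$ has a unit cost $c_i\in[\underline c_i,\bar c_i]\subseteq[0,1]$ and a capacity $k_i$ in a known set $\mathcal K_i\subseteq\{1,\dots,K\}$. Types are independent across agents, and their prior is known. Given $k_i$, the cost has distribution function $F_i(\cdot|k_i)$ and positive density $f_i(\cdot|k_i)$. The prior is *regular* if every virtual cost

$$H_i(c,k)=c+\frac{F_i(c|k)}{f_i(c|k)}$$

is non-decreasing in $c$ and non-increasing in $k$. The $j$th unit of agent $i$ yields an independent Bernoulli reward $s_{ij}$ with mean $q_i$. Throughout,

$$n\le L,\qquad 2K\le L\le(n-1)K. \tag{1}$$

Put $\ell=L/n$ and $\Lambda=\ln L$. Then $1\le\ell<K$ and $\Lambda>1$. We write $v^+=\max(v,0)$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. All implicit constants are absolute.

Each agent bids a pair $b_i=(\hat c_i,\hat k_i)$ from his type space, possibly with $\hat k_i>k_i$. The bid is his only decision. The mechanism requests units one at a time, at most $\hat k_i$ from agent $i$ and at most $L$ in total. It observes their rewards and pays $t_i$ at the end.

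Let $x_i$ be the number of units requested from $i$ in the run where everyone delivers. When the others are truthful, agent $i$ *defaults* exactly when $x_i>k_i$. His utility is

$$t_i-c_ix_i\quad\text{if }x_i\le k_i,\qquad\qquad -c_ik_i-\Phi\quad\text{if }x_i>k_i.$$

**Definition 1 ($\Phi$-BIC).** A mechanism is *$\Phi$-BIC at $q$* if, when the others are truthful, the true bid maximizes each agent's expected utility among all bids. The expectation is over other types, rewards and the mechanism's coins. A learning mechanism is *$\Phi$-BIC* if this holds at every $q$.

**Definition 2 (Individually Rational).** A mechanism is *IR* if $t_i\ge\hat c_ix_i$ for all $i$ in every run without default. The mechanisms of [1] have this property.

**Definition 3 (Regret).** Let $G_i=q_i-H_i(c_i,k_i)$ and

$$\mathrm{OPT}(q)=\mathbb E\max\Big\{\sum_iG_ix'_i:\ 0\le x'_i\le k_i,\ \sum_ix'_i\le L\Big\}.$$

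The regret $\mathrm{Reg}(q)$ is $\mathrm{OPT}(q)$ minus the auctioneer's expected utility $\mathbb E\sum_i(q_ix_i-t_i)$ under truthful bids.

For regular priors, $\mathrm{OPT}(q)$ is the utility of 2D-OPT, which is optimal when $q$ is known and over-reporting is impossible [1, Theorems 2 and 3].

Let $\mathcal R(\Phi)$ be the supremum over regular priors of $\inf\sup_q\mathrm{Reg}(q)$, where the infimum is over IR, $\Phi$-BIC learning mechanisms. Define $\mathcal R_{\rm known}(\Phi)$ in the same way for mechanisms that are told $q$. Clearly $\mathcal R\ge\mathcal R_{\rm known}$.

**Theorem 1.** *Assume (1) and $\Phi\ge0$. Let*

$$\Psi=\sqrt{nL}+\frac{K^2}{K+\Phi}+\min\left\{\frac{L}{(\ell+\Phi)^{1/3}},\sqrt{\frac{nLK}{\Phi}}\right\},$$

*where the last root is infinite at $\Phi=0$. Then*

$$\mathcal R_{\rm known}(\Phi)=\Theta\Big(\frac{K^2}{K+\Phi}\Big),\qquad \Omega(\Psi/\Lambda^{1/3})\le\mathcal R(\Phi)\le O(\Lambda\Psi).$$

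This combines Theorems 3, 6, 7 and 10 below.

## 4 Auction with Known Qualities

The three lemmas of this section also apply to learning mechanisms.

### 4.1 A Necessary Condition

Our hard priors have the following form. Fix the distributions of the capacities. Label each capacity of each agent *cheap* or *dear*, where only capacity $K$ may be dear. Costs lie in $[0,\frac12]$. Their density is proportional to $e^{-Mc}$ at a cheap capacity and to $e^{Mc}$ at a dear one. The *nominal cost* $\tilde c_i$ is $0$ for a cheap agent and $\frac12$ for a dear one.

Given a mechanism and $q$, let $\mathrm{Loss}(q)$ be the expected amount by which the nominal welfare $\sum_i(q_i-\tilde c_i)x_i$ falls short of its maximum over feasible allocations. For agents who can be dear, define

$$g_i(k)=\tfrac12\,\mathbb E[x_i;\,x_i\le k\mid i\text{ dear}]-\Phi\,\mathbb P(x_i>k\mid i\text{ dear}),$$

$$\mathrm{Rent}(q)=\sum_i\sum_{k<K}\mathbb P(k_i=k)\,g_i(k)^+ .$$

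**Lemma 2.** *These priors are regular. For every $\gamma>0$ there is an $M$ such that, for all $q$, every IR mechanism that is $\Phi$-BIC at $q$ satisfies*

$$\mathrm{Reg}(q)\ge\mathrm{Loss}(q)+\mathrm{Rent}(q)-\gamma .$$

*Proof:* The cheap and dear virtual costs are $c+(e^{Mc}-1)/M$ and $c+(1-e^{-Mc})/M$. Both increase in $c$, and the second is at most the first. This proves regularity.

The variable $M|c_i-\tilde c_i|$ is stochastically dominated by a unit exponential. Hence $\mathbb E|c_i-\tilde c_i|\le1/M$, and $H_i-\tilde c_i\to0$ in probability as $M\to\infty$. The maximum in Definition 3 differs from the maximum nominal welfare by at most $L\min\{1,\max_i|H_i-\tilde c_i|\}$. So $\mathrm{OPT}(q)$ tends to the expected maximum nominal welfare, uniformly in $q$.

The auctioneer's utility is at most the expected nominal welfare, plus $nK/M$, minus the agents' expected utilities. Those utilities are non-negative by IR.

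A cheap agent with capacity $k<K$ can bid capacity $K$ and a cost drawn from the dear density. Until he defaults, the run is distributed as for a truthful dear agent. If he does not default, IR guarantees him a payment of $\hat c_ix_i$. Averaged over his true cost, this deviation earns at least $g_i(k)-2K/M$, so truthful bidding does too. Sum over agents and capacities, and take $M$ large. ∎

**Theorem 3.** $\mathcal R_{\rm known}(\Phi)=\Omega(K^2/(K+\Phi))$.

*Proof:* Let $D=\lfloor K/2\rfloor$. Agents $1,\dots,n-1$ are cheap and have fixed capacities. Some of them have quality $1$ and total capacity $L-D$, which (1) permits. The rest have quality $0$. Agent $n$ has quality $\frac34$. With equal probabilities he is cheap with capacity $K-1$ or dear with capacity $K$.

When he is dear, the maximum nominal welfare is $L-D+D/4$, and the mechanism obtains at most $\min(L-D,L-x_n)+x_n/4$. Therefore $\mathrm{Loss}\ge\delta/8$, where $\delta=\mathbb E[\,|x_n-D|\mid n\text{ dear}]$.

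If $\delta>\min\{D/4,\ D^2/(8\Phi)\}$, this is enough. Otherwise, condition on agent $n$ being dear. Then $\mathbb P(x_n=K)\le\delta/D$, and so $\mathbb E[x_n;x_n<K]\ge D-2\delta\ge D/2$. Hence

$$g_n(K-1)\ge D/4-\Phi\delta/D\ge D/8,$$

and $\mathrm{Rent}\ge D/16$. Apply Lemma 2 with $\gamma$ small. ∎

### 4.2 Sufficiency Conditions for $\Phi$-BIC

Consider a randomized allocation rule. Fix $i$, the other bids and the reward table $s$. Let $x_i(z,k)$ be the random allocation to $i$ when he bids $(z,k)$.

**Lemma 4.** *Suppose that, for all such choices:*

1. *$x_i(z,k)$ is stochastically non-increasing in $z$ and non-decreasing in $k$.*
2. *For all $z$ and all $k<\hat k$ in $\mathcal K_i$,*
$$\mathbb E[x_i(z,\hat k);\,x_i(z,\hat k)\le k]\le\mathbb E\,x_i(z,k)+\Phi\,\mathbb P(x_i(z,\hat k)>k).$$

*Then for every $\gamma>0$ there is an IR, $\Phi$-BIC mechanism that runs the rule once and gives the auctioneer at least $\mathbb E\sum_iG_ix_i-\gamma$.*

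*Proof:* We use the self-resampling of [14], with a small parameter $\mu$. Independently for each agent, draw $\nu_i$ with $\mathbb P(\nu_i=r)=(1-\mu)\mu^r$ for $r\ge0$. Let $Z_i$ be a product of $\nu_i$ independent uniform variables on $[0,1]$. Run the rule on the costs $\bar c_i-(\bar c_i-\hat c_i)Z_i$ and the reported capacities, and pay

$$t_i=\hat c_ix_i+\mathbf 1\{\nu_i\ge1\}\,(\bar c_i-\hat c_i)\,x_i/\mu .$$

This is IR. Both conditions survive averaging over the $Z$'s, the other types and the rewards. From now on all expectations include this averaging.

Given $\nu_i\ge1$, the resampled cost is distributed as the resampled cost of a uniform bid in $[\hat c_i,\bar c_i]$. So for any function $\varphi$,

$$\mathbb E\Big[\mathbf 1\{\nu_i\ge1\}\frac{\bar c_i-\hat c_i}{\mu}\varphi(x_i)\Big]=\int_{\hat c_i}^{\bar c_i}\mathbb E\,\varphi(x_i(z,\hat k_i))\,dz. \tag{2}$$

Drop the index $i$ and write $X(z,k)=\mathbb E\,x(z,k)$. By (2), type $(c,k)$ earns $U=\int_c^{\bar c}X(z,k)\,dz$ when truthful. A bid with $\hat k\le k$ earns

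$$(\hat c-c)X(\hat c,\hat k)+\int_{\hat c}^{\bar c}X(z,\hat k)\,dz,$$

which is at most $U$ by condition 1.

Now let $\hat k>k$. Put $Y(z)=\mathbb E[x(z,\hat k);x(z,\hat k)\le k]$ and $P(z)=\mathbb P(x(z,\hat k)>k)$. By (2), the bid earns

$$V=(\hat c-c)Y(\hat c)+\int_{\hat c}^{\bar c}Y(z)\,dz-(\Phi+ck)P(\hat c).$$

The two conditions give $Y(z)\le X(z,k)+\Phi P(\hat c)$ for $z\ge\hat c$. If $\hat c\ge c$, substitution yields $V\le U+(\bar c-c-1)\Phi P(\hat c)\le U$.

If $\hat c<c$, note that $Y(z)+kP(z)=\mathbb E\min(x(z,\hat k),k)$ is non-increasing. Thus

$$\int_{\hat c}^{c}Y(z)\,dz\le(c-\hat c)Y(\hat c)+ckP(\hat c),$$

and $V\le\int_c^{\bar c}Y(z)\,dz-\Phi P(\hat c)\le U$. So the mechanism is $\Phi$-BIC.

Changing the order of integration in $\mathbb E\,U$ gives Myerson's identity $\mathbb E\,t_i=\mathbb E[H_ix_i]$. The auctioneer therefore earns the expected value of $\sum_iG_ix_i$ in the resampled run. Some cost is resampled with probability at most $n\mu$, independently of the types. Since $\mathbb E H_i=\bar c_i\le1$, this lowers her utility by at most $n\mu(L+nK)$, which is below $\gamma$ for small $\mu$. ∎

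### 4.3 2D-ROUND: An Auction with Optimal Loss

To test the last winner's capacity we must make room for his full order. The next lemma does so by systematic sampling [17], with a cancellation probability that no bid can affect. Let

$$\sigma=\frac{3L-4K}{3L+4K}.$$

By (1), $\sigma\ge\frac15$ and $(1-\sigma)L\le3K$.

**Lemma 5.** *Let $0\le d_i\le\bar y_i\le K$, with $\sum_id_i\le L/4$ and $\sum_i\bar y_i\le L+K$. There is a lottery that keeps each agent with probability exactly $\sigma$ and has the following property. Giving $\bar y_i$ units to kept agents and $d_i$ to the rest always uses at most $L$ units.*

*Proof:* Let $B=L-\sum_id_i\ge3L/4$. Place disjoint arcs of lengths $\bar y_i-d_i$ on a circle of length $B+K$. Keep the agents whose arcs start in a uniformly placed window of length $B-K$. Their arcs lie within one arc of length $B$, which gives feasibility. Each agent is kept with probability $(B-K)/(B+K)\ge\sigma$. Discard kept agents at random to make this exactly $\sigma$. ∎

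The rule 2D-ROUND first computes the allocation $y$ of 2D-OPT. This fills the demand in decreasing order of the positive scores $q_i-H_i(b_i)$, with ties broken by index. Let $\eta=\min\{1,10K/\Phi\}$. With probability $1-\eta$ the rule outputs $y$. Otherwise it applies Lemma 5 with $d_i=0$ and $\bar y_i=\hat k_i\mathbf 1\{y_i>0\}$. The lemma applies because at most one winner is partly filled.

**Theorem 6.** $\mathcal R_{\rm known}(\Phi)=O(K^2/(K+\Phi))$.

*Proof:* By regularity, $y_i$ and $\bar y_i$ are non-increasing in the cost bid and non-decreasing in the capacity bid. This gives condition 1 of Lemma 4.

The left side of condition 2 vanishes if $y_i=0$ or $\eta=1$. Otherwise it is at most $K\le\eta\sigma\Phi\le\Phi\,\mathbb P(x_i>k)$.

Every purchased unit has a score in $(0,1]$, and each unit of $y$ is cancelled with probability $\eta(1-\sigma)$. So $\mathbb E\sum_iG_ix_i\ge\mathrm{OPT}(q)-3\eta K$. Apply Lemma 4 with $\gamma=\eta K$. ∎

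## 5 Auction with Unknown Qualities

### 5.1 A Lower Bound on Regret

A mechanism with low regret must give long trials to agents it will reject. We let cheap agents of many different sizes imitate them.

**Theorem 7.**

$$\mathcal R(\Phi)=\Omega\left(\sqrt{nL}+\min\left\{\frac{L}{((\ell+\Phi)\Lambda)^{1/3}},\sqrt{\frac{nLK}{\Phi}}\right\}\right).$$

*The bound holds even with identically distributed types.*

*Proof:* **The instance.** Let $\kappa_0=\min\{K-1,\lceil\ell+8\Phi\rceil\}$ and $\kappa_t=\min\{K-1,2^t\kappa_0\}$. Let $J$ be the first index with $\kappa_J=K-1$. Then $J+1=O(\Lambda)$ and $\ell/2\le\kappa_0\le2\ell+8\Phi$.

For $0\le t\le J$, each agent is cheap with capacity $\kappa_t$ with probability

$$w_t=\frac{\ell}{8(J+1)\kappa_t}.$$

With the remaining probability $\rho\ge\frac34$ he is dear with capacity $K$. The expected total cheap capacity is $L/8$. Define

$$m_1=\max\Big\{\big((J+1)(\ell+\Phi)\big)^{2/3},\ \frac{\Phi\ell}{K}\Big\},\qquad m=\min\{\lceil\ell/8\rceil,\lceil m_1\rceil\},\qquad\Delta=\frac1{64\sqrt m}.$$

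Draw the qualities independently of each other and of the types. An agent is *good*, with quality $\frac12+\Delta$, with probability $p=L/(8n\rho K)\le\frac14$. Otherwise he is *bad*, with quality $\frac12-\Delta$.

We show that the average of $\mathrm{Loss}+\mathrm{Rent}$ over $q$ exceeds $r=L\Delta/1024$. Since $m\le2\min\{\ell,m_1\}$, Lemma 2 with $\gamma=r/2$ then proves the theorem. Suppose instead that the average is at most $r$.

Let $\mathbb P_{\rm g}$ be the law of $x_i$ given that $i$ is dear and good, averaged over $i$. Define $\mathbb P_{\rm b}$ likewise for dear and bad. Write $x$ for a variable with either law.

**Step 1: bad agents receive few units.** Removing a unit of a bad dear agent raises nominal welfare by $\Delta$. So $r\ge\Delta n\rho(1-p)\mathbb E_{\rm b}x$, which gives

$$\mathbb E_{\rm b}x\le\ell/256. \tag{3}$$

**Step 2: bad agents receive long trials.** Let $T$ be the total capacity of the cheap agents and the good dear agents. Then $\mathbb E T=L/4$. Given that a particular agent is good and dear, the others contribute at most $L/2$ to $T$ with probability at least $\frac12$, by Markov's inequality. In that case $T\le L$.

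One feasible allocation takes the best allocation among cheap agents and, when $T\le L$, also exhausts every good dear agent. The second part has expected nominal welfare at least $\Delta n\rho pK/2=\Delta L/16$. The mechanism cannot do better on the cheap agents, so

$$r\ge\Delta\Big(\frac L{16}-\frac{L}{8K}\mathbb E_{\rm g}x\Big).$$

Hence $\mathbb E_{\rm g}x\ge K/4$. As $m-1\le K/8$, we get $\mathbb P_{\rm g}(x\ge m)\ge\frac18$.

The event $x_i\ge m$ depends on $q_i$ only through the first $m-1$ rewards of $i$. The relative entropy between a good and a bad reward is at most $32\Delta^2$. By Pinsker's inequality, the probability of the event changes by at most $4\Delta\sqrt m=\frac1{16}$. Thus

$$\mathbb P_{\rm b}(x\ge m)\ge\tfrac1{16}. \tag{4}$$

Together, (3) and (4) give $m\le\ell/16$. So $m\ne\lceil\ell/8\rceil$, and therefore $m\ge m_1$.

**Step 3: tests are rare or complete.** Put $g(k)=\frac12\mathbb E_{\rm b}[x;x\le k]-\Phi\,\mathbb P_{\rm b}(x>k)$. By Jensen's inequality, the average rent is at least $n(1-p)\sum_tw_t\,g(\kappa_t)^+$. Hence

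$$\sum_{t=0}^J\frac{g(\kappa_t)^+}{\kappa_t}\le\varepsilon,\qquad\text{where }\varepsilon=\frac{16(J+1)r}{L}=\frac{J+1}{4096\sqrt m}. \tag{5}$$

Let $\pi_t=\mathbb P_{\rm b}(x>\kappa_t)$. By (3), $\pi_0\le\frac1{32}$ and $\pi_J\le\ell/(256K)$. We claim that

$$\pi_0\le8\varepsilon+2\pi_J. \tag{6}$$

This is trivial if $J=0$. If $J\ge1$, then $\kappa_0\ge8\Phi$ and $\sum_{t=1}^J1/\kappa_t\le1/\kappa_0$. For $t\ge1$, counting only orders in $(\kappa_{t-1},\kappa_t]$ and using $\kappa_{t-1}\ge\kappa_t/2$ gives

$$\frac{g(\kappa_t)}{\kappa_t}\ge\frac{\pi_{t-1}-\pi_t}{4}-\frac{\Phi\pi_0}{\kappa_t}.$$

Summing and using (5) gives $\varepsilon\ge(\pi_0-\pi_J)/4-\pi_0/8$, which is (6).

**Step 4: the smallest liar is not deterred.** By (4) and $\pi_0\le\frac1{32}$, we have $g(\kappa_0)\ge m/64-\Phi\pi_0$. Now (5) and (6) give

$$\frac m{64}\le\varepsilon\kappa_0+\Phi(8\varepsilon+2\pi_J)\le16\varepsilon(\ell+\Phi)+\frac{\Phi\ell}{128K}.$$

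Since $m\ge m_1$, it follows that

$$m\le\frac{(J+1)(\ell+\Phi)}{4\sqrt m}+\frac{\Phi\ell}{2K}\le\frac m4+\frac m2,$$

a contradiction. ∎

### 5.2 2D-AUDIT: A Learning Mechanism

The mechanism treats small and large liars differently. Random audits order up to $\kappa$ units, which exposes a liar whose capacity is below $\kappa$. For capacity bids of at least $\kappa$, trials and audits are awarded by cost in place of virtual cost. A larger liar then gains no trial or audit units from his lie.

The other parameters are a trial length $m$, an audit rate $a$ and a rounding probability $\eta$. We use three settings.

| Setting | Range | $m$ | $\kappa$ | $a$ | $\eta$ |
|---|---|---|---|---|---|
| A (no audits) | $\Phi\ge0$ | $\lfloor\ell^{2/3}/4\rfloor$ | $1$ | $0$ | $1$ |
| B (partial audits) | $\ell\le\Phi<K$ | $\lfloor\min(\Phi^{2/3},\ell)/10\rfloor$ | $\lceil\Phi\rceil$ | $10/\Phi$ | $1$ |
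| C (full audits) | $\Phi>0$ | $\lfloor\ell/(4aK)\rfloor$ | $K+1$ | $\max(10/\Phi,1/K)$ | $\min(1,10K/\Phi)$ |

If $m=0$ the mechanism buys nothing, so assume $m\ge1$. In every setting, $nm\le L/4$ and $am\le1$. In B and C we also have $m\le\kappa$ and $a\eta\Phi=10$. If $\eta<1$, then $a=1/K$.

**Allocation rule of 2D-AUDIT.**

1. *Indices.* Let $\hat q_{ij}$ be the mean of the first $j$ rewards of agent $i$. Define $u_{i1}=1$ and $u_{i,j+1}=\min\{u_{ij},\hat q_{ij}+\sqrt{\Lambda/j}\}$ for $1\le j\le m$.
2. *Audit times.* Draw independent $\tau_i$, equal to each of $1,\dots,m$ with probability $a$, and to $\infty$ otherwise.
3. *Priorities.* Let $h_i=\hat c_i$ if $\hat k_i\ge\kappa$, and $h_i=H_i(b_i)$ otherwise. Divide the units of agent $i$ into the following blocks, deleting all units beyond $\hat k_i$.
   - Each unit $j\le m$ with $j<\tau_i$ is a *trial block*, with priority $u_{ij}-h_i$.
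   - If $\tau_i\le m$, units $\tau_i,\dots,\kappa$ form the *audit block*. Each has priority $u_{i\tau_i}-h_i$.
   - The remaining units form the *final block*. Each has priority $u_{i,m+1}-H_i(b_i)$.
4. *Plan.* List the units of positive priority in decreasing order, breaking ties by agent and then by unit number. The first $L$ of them, or all if there are fewer, are *planned*. Let $y_i$ count the planned units of agent $i$. Let $\bar y_i$ be $y_i$ rounded up to the end of its block, with $\bar y_i=0$ if $y_i=0$. Let $d_i=\min(y_i,m)$.
5. *Purchase.* With probability $1-\eta$, set $x=y$. Otherwise apply Lemma 5 to $d$ and $\bar y$.

The rule can be run online. Each agent's priorities are non-increasing in the unit number, and the priority of his unit $j$ uses only his first $\min(j-1,m)$ rewards. So the plan is obtained by merging the agents' lists, buying each unit numbered at most $m$ when it is reached. This buys exactly $d_i$ units from agent $i$ before step 5. At most one block is cut by the plan, so $\sum_i\bar y_i\le L+K$ and Lemma 5 applies.

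**Theorem 8.** *For a regular prior, the rule satisfies both conditions of Lemma 4 in each setting. With the resampling and payments of that lemma, 2D-AUDIT is therefore IR and $\Phi$-BIC.*

*Proof:* Fix $i$, the table $s$, and the other agents' bids and audit times. Unit $j$ of agent $i$ is planned exactly when its priority is positive and at most $L-j$ units of other agents precede it. For given $j$, this is a monotone condition on the priority of that unit alone.

*Condition 1.* Fix $\tau_i$. By regularity and $H_i(b_i)\ge\hat c_i$, each priority is non-increasing in $\hat c_i$ and non-decreasing in $\hat k_i$. Block boundaries depend on the bid only through truncation. Hence $y_i$, $d_i$ and $\bar y_i$ are all monotone in the required directions. The rule selects among them with the fixed probabilities $1-\eta$, $\eta(1-\sigma)$ and $\eta\sigma$.

*Condition 2 when $k\ge\kappa$.* This occurs only in A and B, where $\eta=1$. Fix $\tau_i$. A unit $j\le k$ outside the final block has the same priority under the bids $(z,k)$ and $(z,\hat k)$. It is therefore planned under both or neither.

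The units counted by $d_i$ lie outside the final block. So $d_i(z,\hat k)\le k$ implies $d_i(z,\hat k)\le d_i(z,k)$. If $\bar y_i(z,\hat k)\le k<\hat k$, then the plan does not enter the final block, and every block it enters is also entered under $(z,k)$. So $\bar y_i(z,\hat k)\le\bar y_i(z,k)$. Averaging with weights $1-\sigma$ and $\sigma$ proves the condition without using the fine.

*Condition 2 when $k<\kappa$.* This occurs only in B and C. Fix the bid $(z,\hat k)$. Let $N$ be the number of trial units planned when $\tau_i=\infty$, and let $A$ be the event $\bar y_i>k$.

If $\tau_i\le N$, the first audit unit has the priority of the trial unit it replaces. It is therefore planned, and $\bar y_i\ge\min(\kappa,\hat k)>k$. Hence $\mathbb P(A)\ge aN$.

Outside $A$ only trial blocks are entered, so $x_i\le N$. On $A$, an order $x_i\le k$ has size at most $1/a$. Indeed, it equals $d_i\le m$ if $\eta=1$, and it is at most $K=1/a$ otherwise. Finally, $\mathbb P(x_i>k)\ge\eta\sigma\,\mathbb P(A)$. Therefore

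$$\mathbb E[x_i;x_i\le k]\le N+\frac{\mathbb P(A)}a\le\frac{2\,\mathbb P(A)}a=\frac{\eta\Phi\,\mathbb P(A)}5\le\Phi\,\mathbb P(x_i>k).\qquad∎$$

Ranking by cost concedes information rent to the agents. The next lemma bounds this rent in terms of $L/\kappa$, roughly the largest possible number of large winners.

**Lemma 9.** *Let $S=\min\{n,\Lambda L/\kappa\}$ if $\kappa\le K$, and $S=0$ otherwise. For every $q$, the rule satisfies*

$$\mathrm{OPT}(q)-\mathbb E\sum_iG_ix_i=O\Big(\eta K+L\sqrt{\Lambda/m}+(1+a\kappa)\big(n\sqrt{\Lambda m}+mS\big)\Big).$$

*Proof:* Let $\mathcal E$ be the event that $|\hat q_{ij}-q_i|\le\sqrt{\Lambda/j}$ for all $i$ and all $j\le m$. By Hoeffding's inequality, it fails with probability at most $2nm/L^2\le1/(2L)$. On $\mathcal E$,

$$0\le u_{ij}-q_i\le3\sqrt{\Lambda/j}\qquad(1\le j\le m+1), \tag{7}$$

and every unit of agent $i$ has priority at least $G_i$.

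The plan maximizes total priority, so its expected total priority is at least $\mathrm{OPT}(q)-1$. Purchased units have priorities in $(0,1]$, and each planned unit is cancelled with probability at most $\eta(1-\sigma)$. So the purchased units have expected total priority at least $\mathrm{OPT}(q)-1-3\eta K$.

The priority of a unit with index $u$ equals $G_i$ plus an *estimation error* $u-q_i$. For trial and audit units of agents with $k_i\ge\kappa$, there is also a *rent term* $H_i-c_i$. We bound the two sums over purchased units.

*Estimation errors.* For each $j\le m$, the expected number of trial and audit units of agent $i$ that use the index $u_{ij}$ is at most $1+a\kappa$. At most $L$ final-block units are bought. By (7), the expected total error is at most

$$3L\sqrt{\Lambda/m}+6n(1+a\kappa)\sqrt{\Lambda m}+1 .$$

*Rent terms.* These occur only if $\kappa\le K$. Let $\lambda_i$ be the $L$th largest positive priority among the other agents' units, or $0$ if there are fewer than $L$. It does not depend on $c_i$, $k_i$ or $\tau_i$. A block of agent $i$ with priority $u-c_i$ is entered only if $c_i\le u-\lambda_i$.

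Condition on $s$, the audit times, the other types and $k_i\ge\kappa$. Write $F=F_i(\cdot|k_i)$ and $\theta_i=q_i-\lambda_i$. The expected rent term of a unit in such a block is at most

$$\mathbb E[H_i-c_i;\ c_i\le u-\lambda_i]\le\int_{-\infty}^{u-\lambda_i}F(z)\,dz\le(u-q_i)^++\mathbb E(\theta_i-c_i)^+ .$$

Sum over units and average, using (7) as before. The total is

$$O\big((1+a\kappa)(n\sqrt{\Lambda m}+mS')\big),\qquad\text{where }S'=\mathbb E\sum_{i:\,k_i\ge\kappa}(\theta_i-c_i)^+ .$$

Clearly $S'\le n$. It remains to prove $S'=O(\Lambda L/\kappa)$.

Under the same conditioning, $\mathbb E[H_i;c_i\le z]\le zF(z)$ for every $z$. Since $\theta_i\le1$ and $H_i\ge0$, every $v>0$ satisfies

$$vF(\theta_i-v)\le\mathbb E[\theta_i-H_i;\ c_i\le\theta_i-v]\le\mathbb P(H_i<\theta_i).$$

Splitting the next integral at $v=1/L$ gives

$$\mathbb E(\theta_i-c_i)^+=\int_0^1F(\theta_i-v)\,dv\le\frac1L+\Lambda\,\mathbb P(H_i<\theta_i).$$

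Thus $S'\le1+\Lambda\,\mathbb E|W|$, where $W=\{i:k_i\ge\kappa,\ G_i>\lambda_i\}$.

Suppose $\mathcal E$ holds and $W$ is nonempty. Choose $i\in W$ with the least $G_i$. Every other member of $W$ has at least $\kappa$ units of priority at least $G_i>\lambda_i$. Fewer than $L$ units of other agents have priority above $\lambda_i$, so $|W|\le L/\kappa+1$. The failure of $\mathcal E$ adds at most $n/(2L)<1$ to $\mathbb E|W|$. Hence $S'=O(\Lambda L/\kappa)$. ∎

**Theorem 10.** $\mathcal R(\Phi)=O(\Lambda\Psi)$.

*Proof:* Combine Theorem 8, Lemma 9 and Lemma 4 with $\gamma=1$. The factor $1+a\kappa$ is $1$ in A, at most $21$ in B and at most $3aK$ in C. Substituting the parameters bounds the regret by $O(\Lambda)$ times

$$\text{A: }\ K+\frac L{\ell^{1/3}},\qquad\text{B: }\ K+\sqrt{nL}+\frac L{\Phi^{1/3}},\qquad\text{C: }\ \frac{K^2}{K+\Phi}+\sqrt{nL}+\sqrt{\frac{nLK}{\Phi}} .$$

If $m=0$ in a setting, its expression is $\Omega(L)$, so buying nothing meets the bound.

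If $\Phi\ge K$, use C, whose last term is then at most $\sqrt{nL}$. If $\Phi<K$, then $K\le2K^2/(K+\Phi)$. In that case, use C when the minimum in $\Psi$ is attained by its second entry. Otherwise use A when $\Phi<\ell$, and B when $\Phi\ge\ell$. ∎

## 6 Conclusion

Under (1), we have determined what it costs to enforce honest capacity reports by a finite fine. The answer is tight up to a constant for known qualities and up to logarithmic factors for unknown qualities. The regret $\sqrt{nL}$ of ordinary bandit learning can be approached, but the fine this requires depends on the size of the market.

Several questions remain besides the logarithmic gap. Our hard priors have sharply concentrated costs and vary with the market, so a fixed smooth prior may allow smaller regret. The lower bounds use individual rationality in every run. The mechanisms inherit rare large payments from self-resampling, and they assume that an agent's only decision is his bid. It would be interesting to know the tradeoff when payments are bounded, or when agents can decide to default after observing part of the run.
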